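# Averaged nonmonotone trust region methods can converge superlinearly to a strict local maximizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust region method of Gu and Mo compares each trial value with a running convex combination of all earlier function values. We ask whether its convergence theory can include a classical conclusion for the max-type rule: no limit point is a local maximizer. It can if the model matrices are uniformly positive definite and the weights stay away from one. It cannot if their smallest eigenvalues may tend to zero, however slowly, even under the BFGS update.

Our main result shows that exact second derivatives do not help. Fix $n\ge3$, an integer $q\ge2$, a positive lower bound on the weights, and a compact spherical shell about the origin of $\mathbb R^n$. There is a coercive polynomial on which the method, with exact Hessians, exact subproblem solutions and a large enough initial radius, converges from every point of the shell to a strict local maximizer, with Q-order $q$. Every Hessian at an iterate is positive definite and every step is an accepted full Newton step. The Hessian at the limit is zero. For analytic functions of at most two variables, no such run exists.

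*Keywords:* Unconstrained optimization; Nonmonotone trust region method; Newton's method; Local maximizer; Superlinear convergence

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be twice continuously differentiable. A trust region method for the problem

$$\min\{f(x)\mid x\in\mathbb R^n\} \tag{1.1}$$

obtains its trial step $d_k$ at the point $x_k$ from the subproblem

$$\min\ \phi_k(d)=g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|d\|\le\Delta_k, \tag{1.2}$$

where $g_k=\nabla f(x_k)$ and $B_k$ is symmetric. Nocedal and Yuan [1] proposed to backtrack along a rejected trial step, so that (1.2) is solved only once per iteration.

A monotone method cannot approach a local maximizer, because its function values would have to reach their limit from below. Grippo, Lampariello and Lucidi [2] showed that this property survives when trial values are compared with

$$\max_{0\le j\le\min\{k-1,N\}}f(x_{k-j}) \tag{1.3}$$

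for a fixed $N$. For gradient-related directions, they proved that every limit point is stationary and that none is a local maximizer. Ahookhosh and Ghaderi [3, Theorem 6], [4, Theorem 11] obtained the same conclusions for line search and trust region methods that average a bounded number of recent values.

Zhang and Hager [5] replaced (1.3) by an average of all earlier values. Gu and Mo [6] simplified that average to

$$D_1=f(x_1),\qquad D_{k+1}=\eta_kD_k+(1-\eta_k)f(x_{k+1}), \tag{1.4}$$

with fixed or variable weights, and built it into the method of [1]. They proved $\liminf\|g_k\|=0$ for bounded level sets and uniformly positive definite matrices of moderate growth. Under the Dennis–Moré condition, they also proved that convergence to a point with positive definite Hessian is superlinear. Later work on averaged rules gives complexity bounds [7] and convergence of the whole sequence to a critical point for Kurdyka–Łojasiewicz functions [8]. We know of no earlier work that decides whether the exclusion of maximizers extends to (1.4).

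This paper answers that question with four results.

1. If the $B_k$ are uniformly positive definite and $\sup_k\eta_k<1$, no limit point is a local maximizer (Theorem 3.1).
2. The uniform bound cannot be replaced by $B_k\succeq m_kI$ for any sequence $m_k\to0$. There is then a $C^2$ counterexample for the BFGS version tested in [6] (Theorem 3.2).
3. For $n\ge3$, the method with exact, positive definite Hessians can converge with any prescribed integer order $q\ge2$ to a degenerate strict local maximizer of a polynomial. Given a positive lower bound on the weights and a spherical shell, one polynomial does this from every starting point in the shell, provided the initial radius is large enough (Theorem 3.3). This is the main result.
4. For $n\le2$ and analytic $f$, exact subproblem solutions with exact, positive definite Hessians never converge to a local maximizer (Theorem 3.4).

The examples do not contradict [6], since their limits are stationary. They show that its uniform definiteness assumption, which the monotone theory of [1] does not need, is essential for the stronger conclusion. They also show that positive definite Hessians at all iterates, accepted unit steps and quadratic convergence do not together exclude a maximizer.

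Earlier counterexamples concern other failures. Mascarenhas [9] made Newton's method converge to a nonstationary point, and Dai [10] gave a polynomial on which BFGS does not converge. Rieussec and Bastin [11] steer a trust region method to a saddle point with specially designed positive definite models. These iterations are monotone, so they cannot converge to a maximizer. Yamagishi [12] studied Newton's method near a multiple root of two equations, where exceptional orbits converge superlinearly.

We borrow from [9,10] the idea of prescribing the orbit first and fitting the function afterwards. The interpolation by disjoint bumps in Theorem 3.2 is standard; see [13] for a recent use. The main construction solves a first-order differential equation to finite order along a curve, by a recursion of Cauchy–Kovalevskaya type. This makes Newton's map preserve an open set whose closure contains the maximizer.

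Section 2 states the algorithm and Section 3 proves the four theorems. Section 4 gives an explicit polynomial whose run can be checked by hand, and Section 5 concludes.

## 2. Algorithm

We write $f_k=f(x_k)$ and $s_k=x_{k+1}-x_k$. Norms are Euclidean, and $\succ,\succeq$ refer to the usual order on symmetric matrices. The method of [6] is the following.

**Algorithm 1** (*Gu–Mo method*).

Step 1. Choose $x_1$, $\Delta_1>0$, $B_1$, $\mu,\lambda\in(0,1)$, $\delta\in(0,1/2)$ and $\tau\in(0,1/2]$. Put $D_1=f_1$ and $k=1$.

Step 2. Stop if $g_k=0$.

Step 3. Find $d_k$ with $\|d_k\|\le\Delta_k$ and

$$\min\{-\phi_k(d_k),\,-g_k^Td_k\}\ge\tau\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}. \tag{2.1}$$

Step 4. Let $\rho_k=(D_k-f(x_k+d_k))/(-\phi_k(d_k))$. If $\rho_k\ge\mu$, put $\alpha_k=1$, choose $\Delta_{k+1}\ge\Delta_k$ and go to Step 6.

Step 5. Choose $\Delta_{k+1}>0$, and let $\alpha_k$ be the largest $\alpha\in\{1,\lambda,\lambda^2,\dots\}$ with

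$$f(x_k+\alpha d_k)\le D_k+\delta\alpha g_k^Td_k. \tag{2.2}$$

Step 6. Put $x_{k+1}=x_k+\alpha_kd_k$. Choose $\eta_k\in[0,1]$ and $B_{k+1}$, and compute $D_{k+1}$ from (1.4). Increase $k$ by one and return to Step 2.

**Remark 2.1.** We have set the stopping tolerance to zero, and we consider only infinite runs. The radius rules of [6] are special cases of those above. By induction, Step 5 terminates and

$$f_{k+1}<D_k,\qquad f_{k+1}\le D_{k+1}\le D_k. \tag{2.3}$$

We speak of *exact steps* when $d_k$ solves (1.2). If $B_k\succ0$, an exact step satisfies (2.1) and equals $-(B_k+\nu I)^{-1}g_k$ for some $\nu\ge0$ [14].

**Remark 2.2.** For comparison, we recall the argument of [2]. If $D_k$ is replaced by (1.3), this maximum is nonincreasing and drops strictly within every $N+1$ iterations. If $x_k\to x_*$, it therefore stays strictly above its limit $f(x_*)$. So $x_*$ is not a local maximizer, whatever the matrices $B_k$ are.

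## 3. Convergence to local maximizers

The global analysis in [6] uses a growth condition on $\|B_k\|$, which holds for bounded matrices, and the following two assumptions.

**Assumption A.** The level set $\{x\mid f(x)\le f_1\}$ is bounded.

**Assumption B.** There is $m>0$ such that $B_k\succeq mI$ for all $k$.

Both counterexamples in this section satisfy Assumption A and have bounded matrices. We first show that Assumption B excludes maximizers.

**Theorem 3.1.** *Suppose that Assumption B holds and $\eta_k\le\bar\eta<1$ for all $k$. Then no limit point of an infinite run of Algorithm 1 is a local maximizer of $f$.*

**Proof.** Suppose that a limit point $x_*$ is a local maximizer, and subtract a constant so that $f(x_*)=0$. By (2.3), $\{D_k\}$ is nonincreasing and nonnegative. Since

$$0<D_k-f_{k+1}\le(D_k-D_{k+1})/(1-\bar\eta),$$

the sequences $\{D_k\}$ and $\{f_k\}$ have a common limit, which must be $0$. From $\phi_k(d_k)<0$, Assumption B and $\alpha_k\le1$ we get

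$$-g_k^Ts_k>\tfrac m2\|s_k\|^2,\qquad\text{and so}\qquad\|s_k\|\le\tfrac2m\|g_k\|. \tag{3.1}$$

Since $\nabla^2f(x_*)\preceq0$, there are $\epsilon,M>0$ such that $f\le0$, $\nabla^2f\preceq mI$ and $\|\nabla^2f\|\le M$ within distance $2\epsilon$ of $x_*$. Let $j\ge2$ and $\|x_j-x_*\|\le\epsilon$. Then $\|g_j\|\le M\epsilon$, and hence

$$0\ge f(x_j+g_j/M)\ge f_j+\|g_j\|^2/(2M).$$

Also, (1.4) gives $0\le D_j\le\bar\eta D_{j-1}-(1-\bar\eta)|f_j|$. With (3.1), these inequalities yield

$$D_j\le\bar\eta D_{j-1},\qquad\|s_j\|\le C\sqrt{D_{j-1}},\qquad C=\frac2m\sqrt{\frac{2M}{1-\bar\eta}}. \tag{3.2}$$

Choose $k\ge2$ with $\|x_k-x_*\|+C\sqrt{D_{k-1}}/(1-\sqrt{\bar\eta})\le\epsilon$. By (3.2) and induction, $\|x_j-x_*\|\le\epsilon$ for all $j\ge k$. Taylor's theorem and (3.1) then give

$$f_{j+1}\le f_j+g_j^Ts_j+\tfrac m2\|s_j\|^2<f_j\le0\qquad(j\ge k).$$

This contradicts $f_j\to0$. □

The counterexamples use the fact that $f_1$ keeps the weight

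$$\pi_k=\eta_1\eta_2\cdots\eta_k$$

in $D_{k+1}$. An iteration that converges quickly enough is therefore never interrupted.

**Lemma 3.1.** *Let $\eta_k>0$, $B_k\succ0$, $d_k=-B_k^{-1}g_k$, $x_{k+1}=x_k+d_k$ and $0<\|d_k\|<\Delta_1$ for all $k$. Suppose that*

$$\sum_{k=1}^\infty\frac{|f_{k+1}|+|g_k^Td_k|}{\pi_k}\le f_1. \tag{3.3}$$

*Then Algorithm 1 with these matrices and exact steps generates $\{x_k\}$. Moreover, for all $k$, $\rho_k\ge2$ and (2.2) holds with $\alpha=1$.*

**Proof.** Put $\pi_0=1$. By (1.4), $D_{k+1}/\pi_k\ge D_k/\pi_{k-1}-|f_{k+1}|/\pi_k$. Summing and using (3.3), we find

$$\frac{D_k}{\pi_{k-1}}\ge f_1-\sum_{j<k}\frac{|f_{j+1}|}{\pi_j}\ge\frac{|f_{k+1}|+|g_k^Td_k|}{\pi_k}.$$

Since $\pi_k\le\pi_{k-1}$, it follows that $D_k-f_{k+1}\ge-g_k^Td_k=-2\phi_k(d_k)$. By induction, $\Delta_k\ge\Delta_1$, the step $d_k$ solves (1.2), and Step 4 accepts it. □

The experiments in [6] use $\Delta_1=1/2$, $B_1=|f_1|I$ and the BFGS update. For $n=1$ and positive curvature $s_k(g_{k+1}-g_k)$, this update is $B_{k+1}=(g_{k+1}-g_k)/s_k$. With these choices, the constant $m$ in Theorem 3.1 cannot be allowed to decay at any rate.

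**Theorem 3.2.** *Let $\eta\in(0,1)$ and let $m_k>0$ tend to zero. There are a coercive $f\in C^2(\mathbb R)$ with a strict local maximizer at $0$, and a point $x_1$, with the following property. For all weights $\eta_k\in[\eta,1]$, Algorithm 1 with exact steps, $\Delta_1=1/2$, $B_1=|f_1|$ and BFGS updates has $m_k\le B_k\le B_1$, accepts every trial step, and converges Q-superlinearly to $0$.*

**Proof.** Replacing $m_k$ by $\sup_{j\ge k}m_j$, we may assume that $\{m_k\}$ is nonincreasing. Put $k_0=2/\eta$ and

$$b_k=\frac{2k_0m_1+m_1+\dots+m_k}{k_0+k}.$$

Then $b_k>m_k$, the sequence $\{b_k\}$ decreases strictly to zero, and $(k_0+k)b_k$ increases. For a small $l_1>0$, define

$$l_{k+1}=(b_k/b_{k+1}-1)l_k,\qquad x_k=\sum_{j\ge k}l_j.$$

We have $0<l_{k+1}\le l_k/(k_0+k)$, and therefore

$$0<x_{k+1}\le x_k/(k_0+k)\le\eta x_k/2. \tag{3.4}$$

We take $l_1$ so small that $x_1<1/2$.

Choose smooth functions $\omega,\chi$ supported in $(2/3,4/3)$, with $-1\le\omega\le0$, $\omega'(1)=1$, and $\chi=1$ near $1$. Set

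$$f(x)=x^6-x^4+\sum_{k\ge1}\beta_kx_k^2\,\omega(x/x_k)+\beta_0\chi(x/x_1),\qquad\beta_k=\frac{b_kl_k+4x_k^3-6x_k^5}{x_k}\quad(k\ge1),$$

where $\beta_0$ is chosen so that $f(x_1)=b_1$. The terms of the series have disjoint supports, and $0<\beta_k\le b_k+4x_k^2\to0$. Hence the series converges in $C^2$. The function $f$ is coercive, $f(0)=0$, and $f(x)\le x^6-x^4<0$ for $0<|x|<x_1/2$.

By construction, $f'(x_k)=b_kl_k$ and $x_{k+1}-x_k=-l_k$. Thus

$$x_{k+1}=x_k-\frac{f'(x_k)}{b_k},\qquad\frac{f'(x_{k+1})-f'(x_k)}{x_{k+1}-x_k}=b_{k+1}>0.$$

So the BFGS iteration with unit steps generates $\{x_k\}$, with $B_k=b_k$.

Finally, $|f_{k+1}|+|g_kd_k|\le(2b_1+2)x_k^2$. By (3.4), the sum in (3.3) is at most $(4b_1+4)x_1^2/\eta$, which is below $b_1=f_1$ when $l_1$ is small. Lemma 3.1 and (3.4) complete the proof. □

The function just constructed oscillates infinitely often, and its models are inexact. We now remove both features. Fix integers $n\ge3$ and $q\ge2$. The iterates will stay close to the curve

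$$\gamma(t)=(t,t^2,t^3,0,\dots,0)^T,$$

and a Newton step will move approximately from $\gamma(t)$ to $\gamma(t^q)$. For $x=(\xi_1,\dots,\xi_n)^T$ we use the coordinates

$$t=\xi_1,\qquad u=\xi_2-t^2,\qquad v=\big(\xi_3-t^3-(t^q+2t)u,\ \xi_4,\dots,\xi_n\big),\qquad w=(u,v).$$

This change of variables fixes the origin, and both it and its inverse are polynomial. The curve is $\{w=0\}$. *Gradients and Hessians are always taken with respect to $x$.*

Put $h=t^q-t$ and $e=\gamma(t^q)-\gamma(t)$. Direct calculation shows that, at the point $\gamma(t)$, the differentials $(dt,du,dv)$ take the values

$$(1,0,0)\ \text{ on }\gamma'(t),\qquad(h,h^2,0)\ \text{ on }e. \tag{3.5}$$

The construction depends on an even integer $r\ge2$, to be fixed later, and we write $p=qr$. To control the dependence on $r$, consider polynomials in $w$ whose coefficients are rational functions of $t$. Let $\mathcal R$ be the set of families of such polynomials, indexed by $r$, with the following property: for each fixed monomial in $w$, the order of the pole of its coefficient at $t=0$ is bounded independently of $r$. Let $\mathcal R_j$ consist of the members of $\mathcal R$ that have no terms of degree less than $j$ in $w$.

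The set $\mathcal R$ is a ring. It contains the $\xi_i$, $1/t$, $1/h$ and all constants depending on $r$. For $j\ge1$, each derivative $\partial/\partial\xi_i$ maps $\mathcal R_j$ into $\mathcal R_{j-1}$ and $t^p\mathcal R_j$ into $t^p\mathcal R_{j-1}$. It also preserves $\mathcal R$ and $t^p\mathcal R$. Asymptotic symbols refer to $t\to0$ with $r$ fixed.

The next lemma makes Newton's map send points near the curve onto the curve, up to a high-order error.

**Lemma 3.2.** *There are $F\in t^p\mathcal R$, of degree at most $q+2$ in $w$, and $\sigma\in t^q+\mathcal R_1$ such that:*

(a) *$F(\gamma(t))=-t^{p+2}$;*

(b) *for each $r$, $\nabla^2F(\gamma(t))\succeq t^{p+1}I$ for all small $t>0$;*

(c) *the components of $E=\nabla F+\nabla^2F\,(\gamma(\sigma)-x)$ belong to $t^p\mathcal R_{q+1}$.*

**Proof.** For any $F\in t^p\mathcal R$ and $\sigma\in t^q+\mathcal R_1$, define

$$U=\nabla F^T(\gamma(\sigma)-x)+2F+\sigma^r,\qquad V=\nabla F^T\gamma'(\sigma)+r\sigma^{r-1}.$$

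Both belong to $t^p\mathcal R$. Indeed, $\sigma=t^q(1+\zeta)$ with $\zeta\in\mathcal R_1$, and the terms of degree $j$ in any power of $1+\zeta$ involve only $1,\zeta,\dots,\zeta^j$. Differentiating $U$ gives the identity

$$E=\nabla U-V\nabla\sigma. \tag{3.6}$$

We say that $(F,\sigma)$ has *order $j$* if $U\in t^p\mathcal R_{j+1}$ and $V\in t^p\mathcal R_j$. In that case the components of $E$ lie in $t^p\mathcal R_j$. For (c), it is enough to reach order $q+1$.

*The gradient on the curve.* We choose $g(t)\in\mathbb R^3\times\{0\}$ so that the cubic $P(s)=g(t)^T\gamma(s)$ satisfies

$$P'(t)=a_0,\qquad P'(t^q)=a_1,\qquad P(t^q)-P(t)=ha_2, \tag{3.7}$$

where

$$a_0=-(p+2)t^{p+1},\qquad a_1=-rt^{p-q},\qquad a_2=(2t^{p+2}-t^p)/h.$$

With $z=(s-t)/h$, the solution is given by

$$P'(s)=a_0(1-4z+3z^2)+a_1(3z^2-2z)+6a_2z(1-z).$$

Thus the components of $g$ lie in $t^p\mathcal R$. Since $q\ge2$, the term $a_1$ dominates $a_0$ and $a_2$, and

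$$P''(t)=\frac{-4a_0-2a_1+6a_2}{h}\sim-2rt^{p-q-1},\qquad P''(t^q)=O(t^{p-q-1}). \tag{3.8}$$

We start with $\sigma=t^q$ and $F=-t^{p+2}+g(t)^T(x-\gamma(t))$, which is affine in $w$. The first equation of (3.7) gives $\nabla F(\gamma(t))=g(t)$. The other two say that $V$ and $U$ vanish on the curve, so $U,V\in t^p\mathcal R_1$.

*Two corrections.* All terms added to $F$ below have degree at least two in $w$. They preserve (a) and the gradient on the curve. Let $j\ge1$.

(I) Suppose that $U,V\in t^p\mathcal R_j$. Let $U_j$ be the part of $U$ that is homogeneous of degree $j$ in $w$, and add to $F$ the form

$$G=-h^{-2}\int_0^uU_j(t,\tilde u,v)\,d\tilde u,$$

which has degree $j+1$. Then $V$ remains in $t^p\mathcal R_j$. By (3.5), the change in $U$ is

$$\nabla G^T(\gamma(\sigma)-x)+2G\equiv h^2\,\partial G/\partial u=-U_j\pmod{t^p\mathcal R_{j+1}}.$$

So the new pair has order $j$. For the same reason, it keeps order $j$ if we add a further form in $t^p\mathcal R$ of degree $j+1$ that does not involve $u$.

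(II) Suppose that the pair has order $j$. Regard $U$ and $V$ as polynomials in $\sigma$. Then $\partial U/\partial\sigma=V$, and the value of $\partial V/\partial\sigma$ on the curve is

$$\kappa=P''(t^q)+r(r-1)t^{p-2q}\sim r(r-1)t^{p-2q},$$

by (3.8) and $2q>q+1$. Hence $t^p/\kappa\in\mathcal R$. Let $V_j$ be the part of $V$ of degree $j$, and add $-V_j/\kappa\in\mathcal R_j$ to $\sigma$. This cancels the terms of degree $j$ in $V$, and it changes $U$ only in degrees at least $2j\ge j+1$. Thus now $U,V\in t^p\mathcal R_{j+1}$.

*Positive definiteness.* Apply (I) with $j=1$, and put $H=\nabla^2F(\gamma(t))$. By (3.6), $E$ vanishes on the curve, that is, $He=-g$. Differentiating (a) twice, and using (3.7) and (3.8), we obtain

$$\gamma'^TH\gamma'=-(p+2)(p+1)t^p-P''(t)\sim2rt^{p-q-1},$$

$$\gamma'^THe=(p+2)t^{p+1},\qquad e^THe=t^p-2t^{p+2}.$$

Let $S$ be the matrix whose columns are $\gamma'(t)$, $e$ and the last $n-2$ coordinate vectors. For small $t>0$ it is bounded, and it is invertible by (3.5). The leading $2\times2$ block of $t^{-p}S^THS$ is $\succeq\frac23I$ for small $t>0$. All entries of this matrix are $O(t^{-c_0})$, for an integer $c_0\ge0$ independent of $r$.

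Now add $t^{p-2c_0-1}\|v\|^2$ to $F$. The pair keeps order one. By (3.5), the only change in $t^{-p}S^THS$ is that $2t^{-2c_0-1}I$ is added to its trailing block. Consequently $t^{-p}S^THS-\frac12I$ has leading block $\succeq\frac16I$ and Schur complement

$$2t^{-2c_0-1}I+O(t^{-2c_0})\succ0.$$

Therefore $H\succeq\frac12t^p\|S\|^{-2}I\succeq t^{p+1}I$ for small $t>0$, which is (b).

Finally, for $j=1,\dots,q$, apply (II) with index $j$ and then (I) with index $j+1$. The resulting pair has order $q+1$. The terms added to $F$ have degrees $3,\dots,q+2$ in $w$, so they do not change the Hessian on the curve. □

We next fix $r$, turn the origin into a strict maximizer, and find an open invariant set. The conclusion is stable under perturbations of high order, which will allow us to pass to a polynomial.

**Lemma 3.3.** *There are positive integers $a,K$, a number $\epsilon_0\in(0,1)$ and a function $\Phi$, analytic near the ball $\|x\|\le\epsilon_0$, with the following property. Let $0<\epsilon\le\epsilon_0$, and let $f\in C^2$ satisfy*

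$$|\partial^\beta(f-\Phi)(x)|\le\|x\|^K\qquad\text{for }\|x\|\le\epsilon\text{ and all multi-indices }|\beta|\le2. \tag{3.9}$$

*Then $f(0)=0$ and the origin is a strict local maximizer of $f$. At every point $x$ of the open set*

$$W_\epsilon=\{x\mid0<t<\epsilon/2,\ \|w\|<t^a\}$$

*the Hessian of $f$ is positive definite, and $x^+=x-\nabla^2f(x)^{-1}\nabla f(x)$ lies in $W_\epsilon$. If $t^+$ is the first coordinate of $x^+$, then*

$$t\le\|x\|\le2t,\qquad t^+\le2t^q,\qquad-t\le f(x)<f(x^+)<0, \tag{3.10}$$

$$|f(x^+)|+|\nabla f(x)^T(x^+-x)|\le t. \tag{3.11}$$

**Proof.** The function $F$ of Lemma 3.2 has bounded degree in $w$. Hence all its coefficients are $O(|t|^{p-c_1})$, for some $c_1\ge0$ independent of $r$. Fix an even $r$ so large that

$$p+2>(2q+2)(c_1+2). \tag{3.12}$$

The coefficients then have no pole at $t=0$, so $F$ is analytic near the origin. Define

$$\Phi=F-\|w\|^{2q+2},\qquad\Theta=t^{p+2}+\|w\|^{2q+2}.$$

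Since $2q\ge q+1$, the vector

$$E_\Phi=\nabla\Phi+\nabla^2\Phi\,(\gamma(\sigma)-x)$$

is still a polynomial in $w$ with no terms of degree less than $q+1$. Let the integer $L\ge0$ bound the pole orders at $t=0$ of the finitely many coefficients of $E_\Phi$ and $\sigma$. Put

$$a=p+L+2,\qquad K=qa+p+2.$$

The estimates below are uniform over all $\epsilon$ and $f$ satisfying (3.9). We choose $\epsilon_0$ small enough at the end.

As $p$ is even, $\Theta$ is at least a positive multiple of $\|x\|^{p+2}$ near the origin. By Lemma 3.2(a) and (3.12),

$$|\Phi+\Theta|=O(|t|^{p-c_1}\|w\|)=O\Big(\Theta^{\,1-\frac{c_1+2}{p+2}+\frac1{2q+2}}\Big)=o(\Theta)\qquad(x\to0).$$

Since $K>p+2$, we conclude that

$$f=-(1+o(1))\,\Theta. \tag{3.13}$$

In particular, the origin is a strict local maximizer.

Now let $x\in W_\epsilon$. Then $x=\gamma(t)+O(t^a)$, so $t\le\|x\|\le2t<\epsilon$. Also,

$$\sigma(x)=t^q+O(t^{a-L})=t^q(1+O(t)).$$

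The functions $\Phi$ and $F$ have the same Hessian on the curve. Lemma 3.2(b) and (3.9) therefore give

$$\nabla^2f(x)=\nabla^2F(\gamma(t))+O(t^a)+O(t^K)\succeq\tfrac12t^{p+1}I.$$

It follows that

$$\begin{aligned}x^+-\gamma(\sigma)&=-\nabla^2f(x)^{-1}\big[\nabla f(x)+\nabla^2f(x)(\gamma(\sigma)-x)\big]\\&=O\big(t^{-p-1}(t^{(q+1)a-L}+t^K)\big)=O(t^{qa+1}).\end{aligned}$$

The coordinates $w$ vanish at $\gamma(\sigma)$. Hence the coordinates of $x^+$ satisfy

$$t^+=t^q(1+O(t)),\qquad\|w^+\|=O(t^{qa+1}).$$

For small $\epsilon_0$ this gives $0<t^+\le2t^q<t$ and $\|w^+\|<(t^+)^a$, so $x^+\in W_\epsilon$.

By (3.13), $f(x)\sim-t^{p+2}$ and $f(x^+)\sim-t^{q(p+2)}$. Both $\nabla f(x)$ and $x^+-x$ are $O(t)$. The rest of (3.10), and (3.11), follow for small $\epsilon_0$. □

We can now prove the main result. Its condition on the weights holds whenever $\eta_k\ge\theta$, and it also allows the weights to tend to zero doubly exponentially.

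**Theorem 3.3.** *Let $n\ge3$ and $q\ge2$ be integers, $\theta\in(0,1)$ and $0<R_1<R_2$. There is a coercive polynomial $f$ on $\mathbb R^n$, with a strict local maximizer at the origin, that has the following property. Let*

$$R_1\le\|x_1\|\le R_2,\qquad\Delta_1\ge2\|x_1\|,\qquad\theta^{\,q^k}\le\eta_k\le1\quad(k\ge1),$$

*and run Algorithm 1 with $B_k=\nabla^2f(x_k)$, exact steps and any admissible $\mu,\lambda,\delta$. Then:*

(i) *$B_k\succ0$, $x_{k+1}=x_k-B_k^{-1}g_k$ and $\rho_k\ge2$ for all $k$;*

(ii) *$f_2<f_3<f_4<\dots<f(0)$;*

(iii) *$x_k\to0$, and $\|x_{k+1}\|\le4\|x_k\|^q$ for $k\ge2$.*

**Proof.** Take $\Phi,K,\epsilon_0$ from Lemma 3.3, and put

$$\epsilon=\min\{\epsilon_0/2,\ R_1/4,\ \theta^{q^3}/2\},\qquad\Lambda=2+(1+8R_2^2)/\theta^q.$$

Fix $z\in W_\epsilon$. Using a cutoff function, choose $\tilde f\in C^\infty(\mathbb R^n)$ with

$$\tilde f(x)=\Phi(x)\ \text{ for }\|x\|\le\epsilon,\qquad\tilde f(x)=\Lambda+\tfrac12\|x-z\|^2\ \text{ for }\|x\|\ge2\epsilon.$$

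On the ball $\|x\|\le R_2$, polynomials approximate $\tilde f$ arbitrarily well in the $C^{K+2}$ norm. A correspondingly small correction makes the approximant agree with $\tilde f$ at the origin through order $K+1$. Adding a small positive multiple of a high even power of $\|x\|$ then makes it coercive. Let $f$ be such a polynomial.

If the approximation is close enough, Taylor's theorem gives (3.9). Newton's map for $\tilde f$ sends the whole shell $R_1\le\|x\|\le R_2$ to the point $z$ of the open set $W_\epsilon$. By compactness, we can therefore also arrange that on this shell

$$f(x)\ge\Lambda-1,\qquad0\prec\nabla^2f(x)\preceq2I,\qquad x-\nabla^2f(x)^{-1}\nabla f(x)\in W_\epsilon.$$

Let $\{x_k\}$ be the pure Newton sequence for $f$ from a point of the shell. Write $d_k=x_{k+1}-x_k$, and let $t_k$ be the first coordinate of $x_k$. By Lemma 3.3, $x_k\in W_\epsilon$ for $k\ge2$, all Hessians are positive definite, and (ii) holds. Since $2t_{k+1}\le(2t_k)^q$ and $2t_2<\epsilon$, we have

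$$t_k\le\epsilon^{\,q^{k-2}}\qquad(k\ge2).$$

Together with (3.10), this gives (iii).

It remains to show that Algorithm 1 follows this sequence. All steps are nonzero. They satisfy $\|d_1\|\le\|x_1\|+\epsilon<\Delta_1$ and $\|d_k\|\le2\epsilon<\Delta_1$ for $k\ge2$. Moreover, $|f_2|\le1$ and $|g_1^Td_1|=d_1^TB_1d_1\le8R_2^2$. The weights satisfy $\pi_1\ge\theta^q$ and $\pi_k\ge\theta^{q+\dots+q^k}\ge\theta^{q^{k+1}}$. By (3.11), the sum in (3.3) is at most

$$\frac{1+8R_2^2}{\theta^q}+\sum_{k\ge2}\Big(\frac{\epsilon}{\theta^{q^3}}\Big)^{q^{k-2}}\le\frac{1+8R_2^2}{\theta^q}+1=\Lambda-1\le f_1.$$

Lemma 3.1 completes the proof. □

**Remark 3.1.** The Zhang–Hager average with parameters at least $\eta_{\min}>0$ has the form (1.4), with weights at least $\eta_{\min}/(1+\eta_{\min})$. By Lemma 3.1, every unit step above satisfies (2.2). So Theorem 3.3 also holds for Newton's method with the Zhang–Hager Armijo search and unit initial trial step. No condition on a radius is needed in that case.

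Theorem 3.3 fails for $n\le2$. In the plane, the reason is that exact steps move away from the maximizer when distance is measured by a suitable polygon.

The proof uses the curve selection lemma [15]: if $Z\subset\mathbb R^2$ is semianalytic and $0\in\overline Z\setminus Z$, there is a real analytic map $z$ on $(-1,1)$ with $z(0)=0$ and $z(s)\in Z$ for $0<s<1$.

**Lemma 3.4.** *Let $f$ be real analytic near a local maximizer $0\in\mathbb R^2$. There is a continuous function $\Gamma\ge0$, vanishing only at the origin, such that*

$$\Gamma\big(x-\alpha(\nabla^2f(x)+\nu I)^{-1}\nabla f(x)\big)>\Gamma(x)$$

*for all $\alpha>0$, all $\nu\ge0$ and all sufficiently small $x$ with $\nabla^2f(x)\succ0$.*

**Proof.** Write $g=\nabla f$ and $H=\nabla^2f$. We may assume that $f(0)=0$ and that $f$ does not vanish identically near $0$. Its lowest homogeneous part $Q$ has some degree $j\ge2$ and satisfies $Q\le0$. Since

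$$x^TH(x)x=j(j-1)Q(x)+O(\|x\|^{j+1}),$$

points with $H\succ0$ can approach the origin only in directions where $Q=0$. There are finitely many such directions.

Inscribe in the unit circle a convex polygon whose vertices include these directions and the four coordinate directions. Let $\Gamma$ be its gauge function. On each closed sector between consecutive vertices, $\Gamma$ equals a linear form $\ell^Tx$, and $\Gamma(y)\ge\ell^Ty$ for all $y$. We claim that all small $x$ in this sector with $H(x)\succ0$ satisfy

$$\ell^Tg<0\quad\text{and}\quad\ell^T\operatorname{adj}(H)\,g<0. \tag{3.14}$$

Suppose not. The points of the sector where $H\succ0$ and (3.14) fails form a semianalytic set, which does not contain $0$. It therefore contains an analytic arc tending to $0$. The tangent direction of this arc is one of the two vertices of the sector. Choose orthonormal coordinates in which that vertex is $(1,0)$ and the sector lies in the upper half-plane. Then $\ell=(1,c)^T$ with $c>0$, because the other vertex lies on the unit circle.

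Parametrize the arc as $z(t)=(t,\psi(t))$, where $\psi\ge0$ and $\psi=o(t)$. Write

$$\varphi(t)=f(z(t)),\qquad g(z(t))=(A(t),-G(t))^T.$$

The functions $\psi,\varphi,A,G$ are convergent series in a fractional power of $t$, and they vanish at $0$. For small $t>0$, such a series has the same sign as its derivative. If it is $o(t)$, it also has the same sign as its second derivative. Hence $\varphi',\varphi''\le0$ and $\psi',\psi''\ge0$. Now

$$0<z'^THz'=\varphi''+G\psi''=A'-G'\psi'.$$

The first expression forces $G>0$ and $\psi''>0$, so $G'>0$ and $\psi'>0$. The second then gives $A'>G'\psi'>0$, so $A>0$. Since $\varphi'=A-G\psi'\le0$, we obtain

$$0<A/G\le\psi'<A'/G'. \tag{3.15}$$

In particular, $\ell^Tg=A-cG\le G(\psi'-c)<0$ for small $t$.

Next let $y=(y_1,y_2)^T=-H^{-1}g$. We have $g^Ty<0$ and $(Hz')^Ty=-\varphi'\ge0$, where $Hz'=(A',-G')^T$. These two inequalities say that

$$(A/G)\,y_1<y_2\le(A'/G')\,y_1.$$

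By (3.15), $y_1>0$ and $y_2>0$, so $\ell^TH^{-1}g<0$. Thus (3.14) holds on the arc for small $t$. This contradiction proves the claim.

In two dimensions,

$$(H+\nu I)^{-1}=\frac{\operatorname{adj}(H)+\nu I}{\det(H+\nu I)}.$$

By (3.14), the vector $d=-(H+\nu I)^{-1}g$ has $\ell^Td>0$. Therefore $\Gamma(x+\alpha d)\ge\ell^T(x+\alpha d)>\ell^Tx=\Gamma(x)$. There are finitely many sectors, so the lemma follows. □

**Theorem 3.4.** *Let $n\le2$, and let $f$ be real analytic near a local maximizer $x_*$. No infinite run of Algorithm 1 with exact steps and $B_k=\nabla^2f(x_k)\succ0$ converges to $x_*$, whatever the weights and radii.*

**Proof.** We may take $x_*=0$. If $n=1$, either $f$ is locally constant or its first nonconstant Taylor term is a negative multiple of an even power. In both cases $f''\le0$ near $0$, so no iterate lies there.

If $n=2$ and $x_k\to0$, Remark 2.1 and Lemma 3.4 show that $\Gamma(x_k)$ is eventually strictly increasing. This is impossible, since $\Gamma\ge0$ and $\Gamma(x_k)\to0$. □

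## 4. An explicit example

The proof of Theorem 3.3 does not give a polynomial of small degree. If we ask only for linear convergence from one starting point, an example can be written down. All values in this section are exact.

Let $n=3$ and $\gamma(t)=(t,t^2,t^3)^T$. Here we use the coordinates

$$t=\xi_1,\qquad u=\xi_2-t^2,\qquad v=408(\xi_3-t^3)-1020\,tu.$$

Define

$$\begin{aligned}f(x)={}&-t^{14}-u^4-v^4-32t^{12}u-t^{11}v+700t^{10}u^2-18t^9uv+4t^8v^2\\&+u^5(21-35u+15u^2)\big(11000+u^4+\tfrac12\|x-\gamma(1)\|^2\big).\end{aligned} \tag{4.1}$$

With $\Theta=t^{14}+u^4+v^4$, we have $|t^iu^jv^l|\le\Theta^{i/14+(j+l)/4}$. The exponent exceeds one for every term of (4.1) after the first three. Thus $f=-(1+o(1))\Theta$, and the origin is a strict local maximizer.

At $\gamma(t)$ with $t>0$, the second differentials of the coordinates are

$$d^2u=-2\,dt^2,\qquad d^2v=-408t\,dt^2-2040\,dt\,du.$$

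In terms of $y=(dt/t,\ du/t^2,\ dv/t^3)^T$, it follows that $df=-t^{14}b^Ty$ and $d^2f=t^{14}y^TJy$, where

$$b=\begin{pmatrix}14\\32\\1\end{pmatrix},\qquad J=\begin{pmatrix}290&636&-11\\636&1400&-18\\-11&-18&8\end{pmatrix}.$$

The leading principal minors of $J$ are $290$, $1504$ and $528$, so the Hessian is positive definite. The solution of $Jy=b$ is $y=(-\frac12,\frac14,0)^T$, and this is the value of $y$ on the vector $\gamma(t/2)-\gamma(t)$. Hence Newton's method maps $\gamma(t)$ to $\gamma(t/2)$, with $-g^Td=t^{14}$.

The factor $u^5(21-35u+15u^2)$ equals $1+O((u-1)^3)$ near $u=1$. So at $x_1=(0,1,0)^T$, the function $f$ agrees to second order with $11000+\frac12\|x-\gamma(1)\|^2$. This gives $B_1=I$ and $x_2=\gamma(1)$. Table 1 lists the run.

**Table 1.** Newton iterates for (4.1).

| $k$ | $x_k^T$ | $f_k$ | $-g_k^Td_k$ |
|---|---|---|---|
| $1$ | $(0,1,0)$ | $11001$ | $2$ |
| $2$ | $(1,1,1)$ | $-1$ | $1$ |
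| $3$ | $(1/2,1/4,1/8)$ | $-2^{-14}$ | $2^{-14}$ |
| $j+2$ | $(2^{-j},4^{-j},8^{-j})$ | $-2^{-14j}$ | $2^{-14j}$ |

Suppose that $\eta_k\ge0.01$, which covers every weight tested in [6] for (1.4). The sum in (3.3) is then at most

$$300+\frac{10^4(1+2^{-14})}{1-100\cdot2^{-14}}<10400<f_1.$$

All steps are shorter than $2$. By Lemma 3.1, Algorithm 1 with exact Hessians, exact steps and $\Delta_1\ge2$ follows Table 1 and converges to the maximizer.

The polynomial (4.1) is not bounded below. Since the iterates lie in the open ball of radius $2$, a smooth modification outside that ball secures Assumption A without changing the run.

## 5. Concluding remarks

For weights bounded away from one, the convergence theorem of Gu and Mo can be strengthened to exclude local maximizers. This strengthening depends on uniform positive definiteness. Without it, the average (1.4) permits superlinear convergence to a strict maximizer, which the rule (1.3) never permits. With exact steps and exact, positive definite Hessians of an analytic function, this can happen precisely when $n\ge3$.

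The maximizer in such a run is necessarily degenerate: its Hessian is negative semidefinite and is a limit of positive definite matrices, so it is zero. The examples therefore limit what can be proved about the method, and say nothing about generic objectives.

It is suggested in [5,6] that the weights be reduced near a solution. Theorem 3.3 shows that even doubly exponential reduction does not restore the classical guarantee. Taking $\eta_k=0$ infinitely often does exclude convergence to a local maximizer, for any matrices $B_k$. Indeed, by (2.3) the values $f_{k+1}=D_{k+1}$ at those iterations decrease strictly, so they stay above their limit.

We do not know whether the BFGS version of the method can converge to a local maximizer of an analytic function.

## References

[1] J. Nocedal, Y. Yuan, Combining trust region and line search techniques, in: Y. Yuan (Ed.), Advances in Nonlinear Programming, Kluwer, Dordrecht, 1998, pp. 153–175.

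[2] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (4) (1986) 707–716.

[3] M. Ahookhosh, S. Ghaderi, On efficiency of nonmonotone Armijo-type line searches, arXiv:1408.2675, 2014.

[4] M. Ahookhosh, S. Ghaderi, Two globally convergent nonmonotone trust-region methods for unconstrained optimization, arXiv:1501.02011, 2015.

[5] H. Zhang, W.W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, SIAM J. Optim. 14 (4) (2004) 1043–1056.

[6] N. Gu, J. Mo, Incorporating nonmonotone strategies into the trust region method for unconstrained optimization, Comput. Math. Appl. 55 (2008) 2158–2172.

[7] G.N. Grapiglia, E.W. Sachs, A generalized worst-case complexity analysis for non-monotone line searches, Numer. Algorithms 87 (2021) 779–796.

[8] Y. Qian, T. Tao, S. Pan, H. Qi, Convergence of ZH-type nonmonotone descent method for Kurdyka–Łojasiewicz optimization problems, arXiv:2406.05740, 2024.

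[9] W.F. Mascarenhas, Newton's iterates can converge to non-stationary points, Math. Program. 112 (2008) 327–334.

[10] Y.H. Dai, A perfect example for the BFGS method, Math. Program. 138 (2013) 501–530.

[11] J. Rieussec, F. Bastin, A numerical study of radius update rules in trust-region algorithms, arXiv:2610.26134, 2026.

[12] Y. Yamagishi, On the local convergence of Newton's method to a multiple root, J. Math. Soc. Japan 55 (2003) 897–908.

[13] B. Liu, Z. Wang, Z. Wen, L. Zhang, Y. Yuan, On the nonconvergence of the DFP method, arXiv:2608.21708, 2026.

[14] A.R. Conn, N.I.M. Gould, Ph.L. Toint, Trust-Region Methods, SIAM, Philadelphia, PA, 2000.

[15] S. Łojasiewicz, Ensembles semi-analytiques, Institut des Hautes Études Scientifiques, Bures-sur-Yvette, 1965.
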